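# Design Models by Depth-First Search: A Short Proof that Bounded Message-Passing Automata Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bollig, Katoen, Kern, and Leucker showed that three classes of message-passing automata (MPA) can be learned from message sequence charts (MSCs): universally bounded MPA, existentially bounded MPA with a given bound, and universally bounded safe product MPA. Their proof imports the difficult theorem that regular MSC languages are realized by MPA. This paper gives an elementary and self-contained proof of all three results, including the realization step. The automaton we construct guesses a depth-first forest of its input and evaluates a word automaton in postorder. It uses no trace theory, time stamps, or logic.

## 1 Introduction

A scenario describes one execution of a distributed system, whereas a design model prescribes the behavior of each process in all executions. Bollig, Katoen, Kern, and Leucker [8] (journal version [9]) obtain models from scenarios by learning. They extend Angluin's algorithm [5] to infer a deterministic finite automaton (DFA) for the linearizations of the desired MSCs, and then convert this DFA into an MPA. Their main result [8, Theorems 3–5] is that the method applies to ∀-bounded MPA, to ∃B-bounded MPA for every B, and to ∀-bounded safe product MPA.

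The difficulty lies in the conversion, which [8] quotes from the literature. A DFA reads all events in sequence, but a process sees only its own. In the existential case, the processes must also reject every MSC that cannot be scheduled within the channel bound.

This paper gives a direct conversion, based on three observations.

- Depth-first search, run backwards from the last events, schedules an ∃B-bounded MSC. Its branches never return to a process they have left, so finitely many colors describe their routes.
- In any forest of the same local shape, the FIFO discipline puts events of equal color in the right order.
- To check the order between different colors, it suffices that each event announce the color of its predecessor.

An MPA can therefore guess the forest and run the DFA along it. One construction covers both kinds of boundedness, and no separate test of boundedness is needed. The remaining parts of the learnability proof reduce to a counting argument and to inclusions between regular languages.

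The realization theorem is due to Henriksen et al. [11] for universal bounds (see also Kuske [13]) and to Genest, Kuske, and Muscholl [10] for existential bounds. These proofs rest on Zielonka's theorem [18] or its time-stamping techniques, and [10] also needs a substantial construction to recognize the ∃B-bounded MSCs. Other proofs of Zielonka's theorem or its nondeterministic version [2, 6] do not supply that construction. The closest work is by Bollig, Fortin, and Gastin [7], who already reprove the existential case using one canonical linearization, adapted from [17]. They rely on their translation of first-order logic into MPA through star-free propositional dynamic logic. Lemmas 1–4 below take the place of this machinery.

Several ingredients are borrowed. The learning setups and the algorithm are those of [8], and the counting argument is Angluin's. Expressing a channel bound by extra edges goes back to [15] and is central to [10]. Our closure tests are variants of those in [8, 11, 16], and the treatment of product languages follows Alur, Etessami, and Yannakakis [3, 4]. Summarizing a subtree by two states is standard; related constructions distribute automata over fixed tree architectures [12, 14]. Lemma 4 is a form of the classical fact that an Euler trail is determined by the order of the edges at each vertex [1]. To our knowledge, the colored forest and its use for realization are new.

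Sections 2 and 3 introduce MSCs and MPA. Section 4 defines learnability and proves the learning algorithm correct. Section 5 proves the realization theorem and then the three learnability results.

## 2 Message Sequence Charts

Fix processes 1, …, n, a finite set of messages, and a FIFO channel (p,q) for all p ≠ q. The actions of process p are !(p,q,a), which sends a to q, and ?(p,q,a), which receives a from q. Let Act be the set of all actions. We write w↾p for the projection of a word w onto the actions of p, and likewise for languages. Pref(L) is the set of prefixes of words in L.

**Definition 1 (MSC word).** A word w ∈ Act\* is an *MSC word* if, on every channel, the sequence of messages received is a prefix of the sequence sent after each prefix of w, and the two sequences are equal at the end. The set of MSC words is W. The set W_B consists of those in which no channel ever holds more than B pending messages.

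The language W_B is regular, since a DFA can store the channel contents. Pending messages can always be received, so Pref(W_B) consists of the words of Pref(W) that respect the bound.

The *MSC* of w ∈ W has the positions of w as its set E of *events*. The action of an event e is ℓ(e). We write e < f if e and f lie **on the same process** and e is earlier. The partial order of the MSC is generated by < and by placing the k-th send on each channel before the k-th receive.

This structure depends only on the projections of w. Its linearizations are thus the words w′ ∈ W with w′↾p = w↾p for all p, and we then write w ≈ w′. Let [w] be the class of w, and [L] the union of the classes of the words in L. We identify an MSC language with its set of linearizations. A language L ⊆ D is *≈-closed in D* if [L] ∩ D = L.

For a bound B ≥ 1, define two partial injections on E:

- π(e) is the event just before e on its process.
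- If e is the k-th receive on a channel, κ(e) is the k-th send on that channel. If e is the (k+B)-th send, with k ≥ 1, then κ(e) is the k-th receive.

Note that e and κ(e) lie on different processes. A *schedule* is a linear order on E that puts every e after π(e) and κ(e), where these are defined. The *port* of an event is its action without the message, that is, !(p,q) or ?(p,q). We use two facts.

**(F1)** If e < f have the same port and κ is defined on both, then κ(e) < κ(f).

**(F2)** The words spelled by the schedules are exactly those of [w] ∩ W_B.

The first is immediate. The second holds because a channel stays within the bound precisely when, for each k, its k-th receive precedes its (k+B)-th send.

## 3 Message-Passing Automata

**Definition 2 (MPA).** An MPA 𝒜 consists of a finite nonempty set Sync, a finite transition system with an initial state for each process, and a set F of final tuples of local states. Each transition of process p carries an action of p and an element of Sync.

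A send appends its message and its element of Sync to the channel. A receive removes the corresponding pair from the head of the channel. Runs start in the initial states with empty channels. A configuration is *final* if its channels are empty and its tuple of states is in F. The action sequences leading to final configurations form the language L(𝒜) ⊆ W. We write 𝒜 ∼ 𝒜′ if L(𝒜) = L(𝒜′).

A run on u ∈ Pref(W) amounts to a local path for each u↾p, such that matching sends and receives carry the same element of Sync. Hence L(𝒜) is ≈-closed in W. Moreover, L(𝒜) ∩ W_B is regular, as only finitely many configurations respect the bound.

An MPA is *∀-bounded* if L(𝒜) ⊆ W_B for some B, and *∃B-bounded* if L(𝒜) ⊆ [W_B]. It is a *product* MPA if |Sync| = 1 and F is a product of sets of local states. It is *safe* if every reachable configuration can reach a final one. The classes of ∀-bounded, ∃B-bounded, and ∀-bounded safe product MPA are denoted by MPA_∀, MPA_∃B, and MPA_∀^sp.

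Fix B ≥ 1 and a finite set Γ. A condition on labelings λ: E → Γ is *local* if it consists of

- a constraint, imposed at each event e, on ℓ(e), λ(e), λ(π(e)), and λ(κ(e)), and
- a constraint on the labels of the last events of the n processes and on the set of labels of events outside the image of κ.

Here a missing event has label ⊥.

**Lemma 1.** *For every local condition, one can construct an MPA accepting exactly those w ∈ W that have a labeling satisfying it.*

*Proof:* At a send, the process guesses both its own label and that of the matching receive, and transmits the pair as its element of Sync. The receiver adopts the label guessed for it. Each process remembers the label of its latest event and, for each outgoing channel, its last B guesses for receives (all of them, while there are fewer).

A process executing e then knows λ(e) and λ(π(e)). It also knows λ(κ(e)). At a receive, this label arrives with the message. At a send, it is the oldest of the B stored guesses, and κ(e) is undefined if fewer are stored. So the transitions can enforce the first constraint.

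At the end, the stored guesses are the labels of the last B receives on each channel, and these are exactly the events outside the image of κ. So F can enforce the second constraint. □

## 4 The Extension of Angluin's Algorithm

### 4.1 Objects Represented by Regular Languages

**Definition 3 (Learning setup [8]).** Let ∼ be an equivalence on a set 𝒪 of objects. Consider a tuple (Σ, D, ≈, ⊢, obj), where Σ is an alphabet, D ⊆ Σ\*, and ≈ is an equivalence on D with finite classes. The relation ⊢ is a set of rules L₁ ⊢ L₂, with L₁ ⊆ D finite and ≈-closed, and L₂ ⊆ Σ\* nonempty and decidable. A language L *violates* such a rule if L₁ ⊆ L and L ∩ L₂ = ∅.

Let ℛ be the set of regular languages L that pass the following tests.

- **(D1)** L ⊆ D. A witness of failure is a word of L ∖ D.
- **(D2)** L is ≈-closed in D. A witness of failure is a pair w ≈ w′ with w ∈ L and w′ ∉ L.
- **(D3)** L violates no rule. A witness of failure is a violated rule, with L₂ given by a decision procedure.

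The tuple is a *learning setup* if two conditions hold. First, each test is decidable, with a computable witness of failure, for DFA that pass the preceding tests. Second, obj is a bijection from ℛ to 𝒪/∼, and a member of obj(L) is computable from a DFA for L. The pair (𝒪, ∼) is *learnable* if it has a learning setup.

### 4.2 The Algorithm

A teacher holds an object o, represented by T ∈ ℛ, and answers membership queries for T. Given a member of obj(L), the teacher either confirms that it is equivalent to o or returns a word on which L and T differ. Given a rule L₁ ⊢ L₂ with L₁ ⊆ T, the teacher supplies a word of T ∩ L₂.

The learner keeps a finite prefix-closed set U and a finite suffix-closed set V, both initially {ε}. It computes row(u) = {v ∈ V : uv ∈ T} by membership queries, and repeats three steps.

1. Apply the following repairs, for u, u′ ∈ U and a ∈ Σ, as long as possible. If row(ua) is not the row of a word in U, add ua to U. If row(u) = row(u′) but row(ua) and row(u′a) differ at v, add av to V.
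2. Form the hypothesis DFA H. Its states are the rows of U, its initial state is row(ε), and a leads from row(u) to row(ua). The rows containing ε are final.
3. Apply (D1), (D2), and (D3) to L(H), and then submit obj(L(H)) to the teacher. Stop if everything succeeds. At the first failure, add the witness words or the counterexample to U, with their prefixes. For a rule L₁ ⊢ L₂, add L₁ and, if L₁ ⊆ T, also a word of T ∩ L₂.

Step 3 may add finitely many further words, as in [8], where the whole class of a (D2) witness is added.

**Theorem 1.** *For every learning setup, the algorithm returns an object equivalent to o. It forms at most N hypotheses, where N is the number of states of the minimal DFA for T.*

*Proof:* Let r be the number of distinct rows of U. Words reaching the same state of the minimal DFA have the same row, so r ≤ N. The number r never decreases, and each repair increases it.

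By induction on u ∈ U, the DFA H reaches row(u) on u. Thus H agrees with T on U. Every failure in step 3 adds to U a word on which H and T differ:

- for (D1), the witness;
- for (D2), one of w and w′;
- for (D3), a word of L₁ ∖ T or the word supplied from T ∩ L₂;
- for the final query, the counterexample.

So the next hypothesis differs from H. If r had not increased, no repair would have occurred, and the states and transitions would be unchanged. Hence r increases between consecutive hypotheses. The algorithm therefore stops, and it stops only when the teacher confirms its answer. □

## 5 Learning Message-Passing Automata

### 5.1 Regular MSC Languages

Fix B ≥ 1 and a word w ∈ W with event set E.

**Definition 4 (Forest).** A *forest* for w is a rooted forest on E in which every root is the last event of its process, and every child of an event e is π(e) or κ(e). Its *postorder* ≺ lists the trees by the process numbers of their roots. Within the subtree of e, it lists first the subtree of the π-child, then that of the κ-child, and then e, omitting absent children.

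The *color* c(e) is a word defined from the roots downwards. A root on process p has color p. A π-child has the color of its parent. A κ-child has the color of its parent followed by the port of its parent. The forest is *shallow* if all colors have length at most n.

*Example 1.* Let B = 1, and let process 1 send three messages to process 2, with sends s₁, s₂, s₃ and receives r₁, r₂, r₃. Take s₃ and r₃ as roots. Give s₃ the children s₂, r₂, and give s₂ the children s₁, r₁. The postorder is the schedule s₁r₁s₂r₂s₃r₃. The sends have color 1, the events r₁ and r₂ have color 1·!(1,2), and r₃ has color 2.

**Lemma 2.** *If w ∈ [W_B], then w has a shallow forest whose postorder is a schedule.*

*Proof:* By (F2), the graph with edges e → π(e) and e → κ(e) is acyclic. Search it depth-first from the last events of processes 1, …, n in turn, skipping visited events and trying π before κ. This yields a forest on E. In an acyclic graph, depth-first search finishes a vertex only after all other vertices reachable from it. So the postorder is a schedule.

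Suppose the search descends from an event e on process p to κ(e). At that moment π(e), if it exists, is finished, and hence so are all events before e on p. By acyclicity, neither e nor a later event of p is reachable from κ(e). The subtree of κ(e) therefore avoids p. Thus no branch returns to a process it has left, and each branch has fewer than n κ-edges. □

The postorder of an arbitrary forest need not respect the order of the processes. It does so within each color, however.

**Lemma 3.** *In every forest, c(e) = c(f) and e ≺ f imply e < f.*

*Proof:* Events of equal color have the same root. Let g be the lowest common ancestor of e and f. The paths from g to e and to f contain the same number k of κ-edges, with the same sequence of ports. Since e ≺ f, either these paths start with a π-edge and a κ-edge, respectively, or f = g and k = 0. In both cases, the path to e starts with a π-edge and the path to f does not.

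Let e₁, …, e_k and f₁, …, f_k be the upper ends of the κ-edges on the two paths, in order, and put e_{k+1} = e and f_{k+1} = f. Then e₁ < g = f₁.

Suppose e_i < f_i with i ≤ k. By (F1), κ(e_i) < κ(f_i). The path from κ(f_i) to f_{i+1} moves back along a process, one event at a time. It cannot enter κ(e_i), whose parent e_i is on another process. Hence

e_{i+1} ≤ κ(e_i) < f_{i+1}.

By induction, e < f. □

**Lemma 4.** *Let two linear orders on a finite set with coloring c agree on each color class. Suppose that, for every x, the color d(x) of its immediate predecessor is the same in both orders, where d(x) = ⊥ for the first element. Then the orders are equal.*

*Proof:* In either order, the color of the last element is the only color that occurs more often as a value of c than as a value of d. So the two last elements have the same color. Each is the greatest element of that color, so they coincide. Remove this element and use induction. □

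We can now prove the realization theorem of [10, 11].

**Theorem 2.** *Let B ∈ ℕ, and let L ⊆ W_B be regular and ≈-closed in W_B. From a DFA for L, one can construct an MPA with language [L].*

*Proof:* Since W₀ = {ε}, we may assume B ≥ 1. In a shallow forest, give each event the letter

α(e) = (ℓ(e), c(e), c(π(e))).

The last component is ⊥ if π(e) is undefined; π(e) need not be a child of e. These letters range over a finite alphabet. Let G be a DFA over this alphabet that checks two properties:

- **(i)** the sequence of actions belongs to L;
- **(ii)** the third component of each letter equals the second component of the preceding letter of the same process, or ⊥ if there is none.

For (ii), G stores one color per process. Call a shallow forest *good* if G accepts its letters in postorder.

*A word w ∈ W has a good forest if and only if w ∈ [L].* If w ∈ [L], take the forest of Lemma 2. Its postorder respects <, which gives (ii). By (F2), it spells a word of [L] ∩ W_B = L, which gives (i).

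Conversely, take a good forest for w. On each process, ≺ and < agree within each color by Lemma 3, and they have the same predecessor colors by (ii). By Lemma 4, they agree on the whole process. The postorder therefore spells a word of L with the same projections as w. As L ⊆ W, we obtain w ∈ [L].

*Good forests are described by a local condition.* Label each event e with a color of length at most n, a pair (s(e), t(e)) of states of G, and one of the types "root", "π-child", and "κ-child". The children of e can then be read off the labels of π(e) and κ(e). Say that a list of pairs *leads from x to y* if it has the form (x₀,x₁), (x₁,x₂), …, (x_{k−1},x_k) with x₀ = x and x_k = y. The empty list leads from x to x. We require the following.

1. Roots are last on their process, π-children are not, and κ-children lie in the image of κ.
2. The colors of roots and children obey Definition 4.
3. The pairs of the children of e, in order, lead from s(e) to a state from which G moves to t(e) on α(e).
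4. The pairs of the roots, in order, lead from the initial state of G to a final state.

These requirements are local. A good forest satisfies them if s(e) and t(e) are the states of G before and after reading the subtree of e.

Conversely, suppose they hold. By 1, every event other than a root has exactly one parent. By 2, a step to a child either lengthens the color, or keeps it and moves back on a process. So there is no cycle, and the labels describe a shallow forest on all of E. By 3 and induction, G moves from s(e) to t(e) on the subtree of e. By 4, the forest is good.

Lemma 1 now provides the MPA. □

### 5.2 Learning ∀-bounded and ∃B-bounded Message-Passing Automata

Take D = W for MPA_∀ and D = W_B for MPA_∃B. Restrict ≈ to D, and let obj(L) be the set of automata in the class that have language [L]. The tuples (Act, D, ≈, ∅, obj) are the setups of [8].

**Proposition 1.** *For D = W and for D = W_B, the tests (D1) and (D2) are decidable with computable witnesses.*

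*Proof:* Inclusion between regular languages is decidable with a witness. This settles (D1) for W_B.

Let L have a DFA with m states. Every u ∈ Pref(L) has a completion uv ∈ L with |v| < m. If u leaves more than m messages pending in a channel, then uv ∉ W. Hence

L ⊆ W if and only if L ⊆ W_m. (∗)

A word of L ∖ W_m either lies outside W or has such a prefix u, in which case uv is a witness. This settles (D1) for W.

For (D2), the case D = W₀ is trivial. Otherwise, let L′ consist of the words obtained from words of L by exchanging one pair of adjacent actions of different processes. An automaton for L′ guesses the position of the exchange.

Any two linear extensions of a finite partial order are connected by exchanges of adjacent incomparable elements. Apply this to the order of an MSC if D = W. If D = W_B, apply it to the order whose linear extensions are the schedules, and use (F2). Since exchanges between different processes preserve projections, we obtain

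L is ≈-closed in D if and only if L′ ∩ D ⊆ L.

This is an inclusion between regular languages even for D = W. Indeed, an exchange alters the numbers of pending messages after one prefix only, so L′ ∩ W = L′ ∩ W_{m+1} by (∗). If w′ violates the inclusion, trying all exchanges in w′ finds w ∈ L with w ≈ w′. □

**Theorem 3.** *(MPA_∀, ∼) is learnable, and so is (MPA_∃B, ∼) for every B ∈ ℕ.*

*Proof:* There are no rules, so by Proposition 1 only obj remains to be checked. Let L ∈ ℛ. If D = W_B, Theorem 2 constructs an MPA for [L], and this MPA is ∃B-bounded. If D = W, then [L] = L ⊆ W_m by (∗), and Theorem 2 with bound m constructs a ∀-bounded MPA for L.

The map obj is injective because L = [L] ∩ D. For surjectivity, let 𝒜 belong to the class and put L = L(𝒜) ∩ D. By Section 3, L is regular and ≈-closed in D, and [L] = L(𝒜). □

### 5.3 Learning ∀-bounded Safe Product Message-Passing Automata

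Take D = W, and let obj(L) be the set of automata in MPA_∀^sp with language L. With X ranging over the finite ≈-closed subsets of W, the rules are

- X ⊢ {w}, if w ∈ W and w↾p ∈ X↾p for all p;
- X ⊢ W ∩ uAct\*, if u ∈ Pref(W) and u↾p ∈ Pref(X↾p) for all p;
- ∅ ⊢ W.

The first two kinds are those of [8]. We add the last rule to exclude the empty language, which no safe MPA accepts.

For a regular language L that is ≈-closed in W, put

K = {w ∈ W : w↾p ∈ L↾p for all p},

P = {u ∈ Pref(W) : u↾p ∈ Pref(L↾p) for all p}.

**Proposition 2.** *L violates no rule if and only if L ≠ ∅, P ⊆ Pref(L), and K ⊆ L. The test (D3) is decidable with computable witnesses.*

*Proof:* The three conditions imply directly that no rule is violated. Conversely, the empty language violates the last rule. Given u ∈ P ∖ Pref(L), search L for words w_p such that u↾p is a prefix of w_p↾p. Then X = [w₁] ∪ … ∪ [w_n] gives a violated rule of the second kind. In the same way, a word of K ∖ L gives a violated rule of the first kind.

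It remains to decide the two inclusions, with witnesses, for L ≠ ∅. By (∗), L ⊆ W_m. As P is prefix-closed, a shortest word of P ∖ Pref(L) extends a word of Pref(L) by one action. It therefore suffices to test

P ∩ Pref(W_{m+1}) ⊆ Pref(L).

If this holds, then K ⊆ P ∩ W ⊆ Pref(L) ∩ W ⊆ W_m, so it suffices to test K ∩ W_m ⊆ L. All languages in these two tests are effectively regular. □

**Theorem 4.** *(MPA_∀^sp, ∼) is learnable.*

*Proof:* By Propositions 1 and 2, only obj remains to be checked. Let L ∈ ℛ. For each p, take a DFA for L↾p and delete the states from which no final state is reachable. The initial state survives because L ≠ ∅.

These automata form a product MPA. It has runs on exactly the words of P, and it accepts K. By Proposition 2 and the inclusion L ⊆ K, we have K = L, so the MPA is ∀-bounded by (∗). Every reachable configuration is reached on some u ∈ P ⊆ Pref(L). By determinism, the accepting run on a completion of u passes through this configuration. So the MPA is safe.

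The map obj is clearly injective. For surjectivity, let 𝒜 ∈ MPA_∀^sp and L = L(𝒜). This language is regular and ≈-closed, and it is nonempty by safety. If u ∈ P, each process p has a local path for u↾p. Since |Sync| = 1, these paths form a run on u, and safety gives u ∈ Pref(L). If w ∈ K, the paths can be chosen to end in final local states. Since F is a product, w ∈ L. Thus L ∈ ℛ by Proposition 2. □

## 6 Conclusion

Theorems 3 and 4 are the three learnability results of [8], with the same representing languages, and Theorem 1 proves the associated algorithm correct. The realization step consists of a depth-first search, two lemmas on colored orders, and a local evaluation of a DFA on a forest. For fixed processes, messages, and bound B, the resulting MPA has size polynomial in that of the DFA.

The MPA of Theorem 2 is nondeterministic, as the classes of [8] allow. Deterministic MPA are known to suffice under a universal bound [11, 13]. That additional fact is not part of the learnability theorems of [8] and is not reproved here.

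## References

1. T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.
2. B. Adsul, P. Gastin, S. Kulkarni, and P. Weil. Propositional dynamic logic and asynchronous cascade decompositions for regular trace languages. arXiv:2405.11308, 2024.
3. R. Alur, K. Etessami, and M. Yannakakis. Inference of message sequence charts. *IEEE Trans. Softw. Eng.*, 29(7):623–633, 2003.
4. R. Alur, K. Etessami, and M. Yannakakis. Realizability and verification of MSC graphs. *Theor. Comput. Sci.*, 331(1):97–114, 2005.
5. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.
6. N. Baudru and R. Morin. Polynomial synthesis of asynchronous automata. arXiv:cs/0506096, 2005.
7. B. Bollig, M. Fortin, and P. Gastin. It is easy to be wise after the event: Communicating finite-state machines capture first-order logic with "happened before". In *CONCUR*, 2018. Full version: arXiv:1804.10076.
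8. B. Bollig, J.-P. Katoen, C. Kern, and M. Leucker. Replaying play in and play out: Synthesis of design models from scenarios by learning. Technical Report AIB-2006-12, RWTH Aachen, 2006. Also in *TACAS*, 2007. Theorem numbers refer to the report.
9. B. Bollig, J.-P. Katoen, C. Kern, and M. Leucker. Learning communicating automata from MSCs. *IEEE Trans. Softw. Eng.*, 36(3):390–408, 2010.
10. B. Genest, D. Kuske, and A. Muscholl. A Kleene theorem and model checking algorithms for existentially bounded communicating automata. *Inf. Comput.*, 204(6):920–956, 2006.
11. J. G. Henriksen, M. Mukund, K. Narayan Kumar, M. Sohoni, and P. S. Thiagarajan. A theory of regular MSC languages. *Inf. Comput.*, 202(1):1–38, 2005.
12. S. Krishna and A. Muscholl. A quadratic construction for Zielonka automata with acyclic communication structure. *Theor. Comput. Sci.*, 503:109–114, 2013.
13. D. Kuske. Regular sets of infinite message sequence charts. *Inf. Comput.*, 187:80–109, 2003.
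14. M. Lehaut, A. Muscholl, and N. Piterman. From trees to tree-like: Distribution and synthesis for asynchronous automata. arXiv:2601.14078, 2026.
15. M. Lohrey and A. Muscholl. Bounded MSC communication. *Inf. Comput.*, 189(2):160–181, 2004.
16. A. Muscholl and D. Peled. From finite state communication protocols to high-level message sequence charts. In *ICALP*, LNCS 2076, pages 720–731, 2001.
17. P. S. Thiagarajan and I. Walukiewicz. An expressively complete linear time temporal logic for Mazurkiewicz traces. *Inf. Comput.*, 179(2):230–249, 2002.
18. W. Zielonka. Notes on finite asynchronous automata. *RAIRO Inform. Théor. Appl.*, 21(2):99–135, 1987.
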